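\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cb}{C_{\mathrm{b}}}
\newcommand{\ball}[1]{\overline{B}_{\infty}(0,#1)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

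\title[A short convergence proof for finite mean field games]
{A short convergence proof for the finite approximation of deterministic mean
field games with control-convex costs of polynomial growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gianatti, Silva, and Zorkot showed that the equilibria of certain
entropy-regularized finite games converge, up to a subsequence, to a Lagrangian
equilibrium of a deterministic mean field game with control-affine dynamics,
costs of polynomial growth, and a compactly supported initial distribution. We
give a short, self-contained proof of their theorem, for the same scheme and
under the same conditions on its parameters. The running cost is assumed convex
in the control; the original argument uses this tacitly, and the statement is
false without it. Our proof follows one quantity: the cost of a discrete path
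minus the discrete value at its starting point. It needs no viscosity solutions,
and neither regularity nor uniform convergence of value functions.
\end{abstract}

\maketitle

{\small
\noindent{\bf AMS-Subject Classification:} 91A16, 49N80, 49M25, 49J45.\\[0.5ex]
\noindent{\bf Keywords:} Finite mean field games, Lagrangian equilibrium,
entropic regularization, weak convergence.
}

\section{Introduction}

Mean Field Games (MFGs), due to Lasry and Lions~\cite{LL} and to Huang,
Malham\'e, and Caines~\cite{HMC}, model a continuum of identical agents, each of
whom minimizes a cost that depends on the distribution of all the others. When
the dynamics is deterministic, an equilibrium can be described as a probability
measure on trajectories that charges only best responses to its own time
marginals. This is the {\it Lagrangian} formulation of~\cite{BCS,CH,CC}.

This note concerns the approximation of such equilibria by {\it finite} MFGs,
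that is, games with finitely many times and states~\cite{GoMoSo}. The approach
was initiated by Hadikhanloo and Silva~\cite{HS} for players who control their
velocity, and extended by Gianatti and Silva~\cite{GS} to control-affine
dynamics. Gianatti, Silva, and Zorkot~\cite{GSZ} then treated dynamics of the
form
\begin{equation}\label{eq:state}
\dot\gamma(t)=A(t,\gamma(t))+B(t)\alpha(t)\quad\text{for a.e. }t\in\,]0,T[
\end{equation}
with costs that grow polynomially in the state. Their main result,
\cite[Theorem~4.2]{GSZ}, says that the finite equilibria accumulate at an
equilibrium of the continuous game. Its proof starts from a local Lipschitz
estimate for the value function, from which a bound on optimal controls is
derived by dynamic programming. A semi-discrete scheme is then shown to converge
by the viscosity method of~\cite{BS}, and is compared with the fully discrete
one. Finally, the limit of the equilibria is identified as
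in~\cite[Theorem~5.1]{GS}.

The work closest to ours in method is that of Gianatti, Mierez, and
Silva~\cite{GMS}. It deals with a different model, with state constraints and
velocities in a fixed compact convex set, and it already replaces viscosity
solutions by lower semicontinuity and a recovery construction. This pair of
arguments is also the basis of $\Gamma$-convergence~\cite{DM} and of the Markov
chain approximation method~\cite{KD}, which was applied to a MFG in~\cite{BBC};
see~\cite{FS} for a related passage to the limit in $N$-player games.
In~\cite{GMS}, the authors prove an approximate modulus of continuity for the
discrete value functions, establish their uniform convergence, and use it to
identify the limits of the equilibria.

Our aim is to prove~\cite[Theorem~4.2]{GSZ} without any such study of value
functions. We keep the assumptions of~\cite{GSZ} and make explicit the convexity
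of the running cost in the control, which cannot be omitted
(Remark~\ref{rem:convexity}). Define the {\it gap} of a discrete path as its cost
minus the discrete value at its starting point. The proof consists of two facts.
\begin{enumerate}[label={\rm(\alph*)}]
\item At a finite equilibrium the mean gap is an entropy term, which tends to
zero.
\item If discrete paths and their gaps converge, then the limit curve
solves~\eqref{eq:state} for some control, and its cost exceeds the optimal cost
by at most the limit of the gaps.
\end{enumerate}
Thus the limiting gap is nonnegative and has mean zero, so the limit curves are
optimal. Fact~(a) is a telescoping sum. For~(b) we use the classical pair of
arguments mentioned above. The recovery step needs only one deterministic path,
obtained by resolving each random transition against the player. The bound on the
controls, which enters the definition of the scheme, follows from a direct
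truncation. In particular, we use no continuous-time dynamic programming, no
intermediate scheme, no continuity estimate for a value function, and no prior
existence result for optimal controls. We do not address the uniform convergence
of value functions, which is a separate result of~\cite{GSZ}.

Section~\ref{sec:prelim} contains the assumptions, the notion of equilibrium, and
the uniqueness argument. In Section~\ref{sec:control} we truncate and discretize
the controls of a typical player. The finite game and the convergence theorem are
in Section~\ref{sec:mfg}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the maximum norm and the induced matrix norm, and
$\ball{R}$ for the closed ball of radius $R$, in any dimension. For a Polish
space $X$, let $\cP(X)$ be the set of Borel probability measures and $\cP_1(X)$
the subset of those with finite first moment, with the Wasserstein distance
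$d_1$. Push-forwards are denoted by $\sharp$. We use two standard facts
\cite[Propositions~7.1.5 and~5.1.8]{AGS}. If $X$ is compact, then $\cP(X)$ is
compact for narrow convergence, which is metrized by $d_1$. If $\nu^n\to\nu$
narrowly, then every point of $\supp(\nu)$ is a limit of points
$w^n\in\supp(\nu^n)$.

The data are a horizon $T>0$, an initial distribution $m_0^*\in\cP_1(\RR^d)$, and
continuous maps
\begin{gather*}
\ell\colon[0,T]\times\RR^r\times\RR^d\times\cP_1(\RR^d)\to\RR,\qquad
g\colon\RR^d\times\cP_1(\RR^d)\to\RR,\\
A\colon[0,T]\times\RR^d\to\RR^d,\qquad B\colon[0,T]\to\RR^{d\times r}.
\end{gather*}
The first three assumptions below are those of~\cite{GSZ} and are in force
throughout. The fourth is implied by its counterpart in~\cite{GSZ} and serves
only for uniqueness.

\begin{enumerate}[label={\bf(H\arabic*)}]
\item\label{h1} There are $p>1$ and $c_0,C_0>0$ such that, for all values of the
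arguments,
\begin{align*}
c_0|a|^p-C_0\le\ell(t,a,x,\mu)&\le C_0(1+|a|^p+|x|^p),\\
-C_0\le g(x,\mu)&\le C_0(1+|x|^p),\\
|\ell(t,a,x,\mu)-\ell(t,a,y,\mu)|
 &\le C_0(1+|x|^{p-1}+|y|^{p-1}+|a|^{p-1})|x-y|,\\
|g(x,\mu)-g(y,\mu)|&\le C_0(1+|x|^{p-1}+|y|^{p-1})|x-y|.
\end{align*}
\item\label{h2} The maps $A(t,\cdot)$ have a common Lipschitz constant $L_A$.
Moreover, $r\le d$ and, after a fixed permutation of the coordinates, the first
$r$ rows of $B(t)$ form an invertible matrix $B_1(t)$ for every $t$.
\item\label{h3} $\supp(m_0^*)\subset\ball{C^*}$ for some $C^*>0$.
\item\label{h4} $\ell(t,a,x,\mu)=\ell_0(t,a,x)+f(t,x,\mu)$ with $f$ continuous.
For $\Psi=g$ and for $\Psi=f(t,\cdot,\cdot)$, $t\in[0,T]$, and all compactly
supported $\mu_1,\mu_2\in\cP(\RR^d)$,
\[
\int_{\RR^d}\big(\Psi(x,\mu_1)-\Psi(x,\mu_2)\big)\dd(\mu_1-\mu_2)(x)\ge0.
\]
\end{enumerate}
The convergence theorem also requires the following condition.
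\begin{enumerate}[label={\bf(C)}]
\item\label{hc} The function $\ell(t,\cdot,x,\mu)$ is convex for every
$(t,x,\mu)$.
\end{enumerate}

Let $\Gamma=C([0,T];\RR^d)$ with the supremum norm, let $e_t(\gamma)=\gamma(t)$,
and write $L^q=L^q([0,T];\RR^r)$. A {\it flow} is an element $m$ of
$C([0,T];\cP_1(\RR^d))$. For any pair $(\gamma,\alpha)\in\Gamma\times L^p$,
whether or not it satisfies~\eqref{eq:state}, set
\[
J[m](\gamma,\alpha)=\int_0^T\ell(t,\alpha(t),\gamma(t),m(t))\dd t
+g(\gamma(T),m(T)).
\]
Let $\gamma^{x,\alpha}$ be the solution to~\eqref{eq:state} with $\gamma(0)=x$.
A player starting at $x$ faces the problem
\begin{equation}\label{oc}
v[m](x):=\inf_{\alpha\in L^p}J[m](\gamma^{x,\alpha},\alpha).\tag{$OC_{x,m}$}
\end{equation}
We call $\gamma$ {\it optimal for $m$} if $\gamma=\gamma^{x,\alpha}$, where
$x=\gamma(0)$ and $\alpha$ attains this infimum.

\begin{problem}\label{pb:mfg}
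Find $\xi^*\in\cP_1(\Gamma)$ such that $m^*(t):=e_t\sharp\xi^*$ is a flow,
$m^*(0)=m_0^*$, and $\xi^*$-a.e.\ curve is optimal for $m^*$.
\end{problem}

\begin{remark}\label{rem:convexity}
Condition~\ref{hc} is not listed in the arXiv version of~\cite{GSZ}, but it is
used there. The proof of~\cite[Proposition~3.1]{GSZ} invokes the weak lower
semicontinuity theorem for convex integrands, and the convergence proof refers
to~\cite{GS}, where convexity is part of assumption (H1)(iii). It cannot be
dropped, as Bolza's classical example shows. Take $d=r=1$, $A=0$, $B=1$, $g=0$,
$m_0^*=\delta_0$, and $\ell=(a^2-1)^2+x^2$. Then \ref{h1}--\ref{h3} hold with
$p=4$. Sawtooth curves give $v[m](0)=0$, whereas zero cost would force both
$\gamma\equiv0$ and $|\dot\gamma|=1$ a.e. Hence Problem~\ref{pb:mfg} has no
solution. Remark~\ref{rem:nonconvex} gives a conclusion that holds
without~\ref{hc}.
\end{remark}

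From now on, $C$ denotes constants that depend only on the data and, once they
are introduced, on the constants $\Cb$ and $C_I$ of Section~\ref{sec:control}.
By Gr\"onwall's lemma,
\begin{equation}\label{eq:gronwall}
\|\gamma^{x,\alpha}\|_\infty\le C(1+|x|+\|\alpha\|_{L^1}),\qquad
\|\gamma^{x,\alpha}-\gamma^{x,\tilde\alpha}\|_\infty
\le C\|\alpha-\tilde\alpha\|_{L^1}.
\end{equation}
If $|x|\le C^*$, the null control therefore costs at most $C$, and the lower
bounds in~\ref{h1} give
\begin{equation}\label{eq:apriori}
J[m](\gamma^{x,\alpha},\alpha)\le J[m](\gamma^{x,0},0)
\quad\Longrightarrow\quad
\|\alpha\|_{L^p}+\|\gamma^{x,\alpha}\|_\infty\le C.
\end{equation}

\begin{theorem}\label{th:unique}
Under \ref{h1}--\ref{h3} and~\ref{hc}, Problem~\ref{pb:mfg} has a solution. The
solution is unique if, in addition, \ref{h4} holds and
\begin{equation}\label{eq:uniqueoc}
\text{for every flow $m$, \eqref{oc} has a unique solution for $m_0^*$-a.e.\ $x$.}
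\end{equation}
\end{theorem}

\begin{proof}
Existence is contained in Theorem~\ref{th:main}(i), whose proof does not use the
present result. For uniqueness we use the monotonicity argument of~\cite{LL};
compare~\cite[Theorem~2.2]{GS}. Let $\xi_1,\xi_2$ be solutions with flows
$m_1,m_2$, and put $J_i=J[m_i]$. By~\eqref{eq:apriori}, both measures are
concentrated on a bounded subset of $\Gamma$. By \ref{h1} and~\ref{h4}, the
function $D(\gamma)=J_1(\gamma,\alpha)-J_2(\gamma,\alpha)$ is independent of
$\alpha$, continuous, and bounded on bounded sets, and
$\int D\dd(\xi_1-\xi_2)\ge0$.

Disintegrate $\xi_i$ with respect to $e_0$. For $m_0^*$-a.e.\ $x$, the
conditional measure is the Dirac mass at the unique curve $\gamma_i^x$ that
starts at $x$ and is optimal for $m_i$. If $\alpha_i^x$ is its control, then
\[
D(\gamma_1^x)-D(\gamma_2^x)
=\big[J_1(\gamma_1^x,\alpha_1^x)-J_1(\gamma_2^x,\alpha_2^x)\big]
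+\big[J_2(\gamma_2^x,\alpha_2^x)-J_2(\gamma_1^x,\alpha_1^x)\big].
\]
This is zero if $\gamma_1^x=\gamma_2^x$ and negative otherwise. Its
$m_0^*$-integral is $\int D\dd(\xi_1-\xi_2)\ge0$, so $\gamma_1^x=\gamma_2^x$ for
$m_0^*$-a.e.\ $x$, and $\xi_1=\xi_2$.
\end{proof}

\section{The controls of a typical player and their discretization}
\label{sec:control}

The scheme uses bounded controls only. To see that this costs nothing, we switch
the control off wherever it is large, a classical comparison device in the
calculus of variations.

\begin{proposition}\label{prop:truncation}
There is $\lambda>0$ such that, for every flow $m$ and every $|x|\le C^*$, the
infimum in~\eqref{oc} can be restricted to controls with
$\|\alpha\|_{L^\infty}\le\lambda$.
\end{proposition}

\begin{proof}
It suffices to consider a control $\alpha$ that costs no more than the null
control. Let $F=\{t\mid|\alpha(t)|>\lambda\}$, and let $\tilde\alpha$ equal $0$
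on $F$ and $\alpha$ elsewhere. Write $J=J[m]$, $\gamma=\gamma^{x,\alpha}$, and
$\tilde\gamma=\gamma^{x,\tilde\alpha}$. By \eqref{eq:gronwall}
and~\eqref{eq:apriori}, the norms $\|\tilde\alpha\|_{L^p}$, $\|\gamma\|_\infty$,
and $\|\tilde\gamma\|_\infty$ are at most $C$. Hence~\ref{h1} yields
\begin{align*}
J(\tilde\gamma,\tilde\alpha)-J(\gamma,\tilde\alpha)
&\le C\|\tilde\gamma-\gamma\|_\infty\le C\int_F|\alpha|\dd t,\\
J(\gamma,\tilde\alpha)-J(\gamma,\alpha)
&\le\int_F\big(C-c_0|\alpha|^p\big)\dd t,
\end{align*}
with $C$ independent of $\lambda$. Since $p>1$, we can choose $\lambda$ so that
$C(1+s)\le c_0s^p$ for $s\ge\lambda$. Adding the two lines then gives
$J(\tilde\gamma,\tilde\alpha)\le J(\gamma,\alpha)$.
\end{proof}

We now fix any constant $\Cb>0$ such that, for every flow $m$ and every
$|x|\le C^*$,
\begin{equation}\label{eq:Cb}
v[m](x)=\inf\big\{J[m](\gamma^{x,\alpha},\alpha)\;\big|\;\alpha\in L^p,\
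|\alpha|\le\Cb(1+|\gamma^{x,\alpha}|)\text{ a.e.}\big\}.
\end{equation}
By Proposition~\ref{prop:truncation}, every $\Cb\ge\lambda$ qualifies. So does
the constant used in~\cite{GSZ}, whose defining property is that an optimal
control obeys the bound in~\eqref{eq:Cb}.

Next we describe the discrete dynamics of~\cite{GS,GSZ}. Given $N_t,N_s\in\NN$,
put $\Delta t=T/N_t$, $t_k=k\Delta t$, $\Delta x=1/N_s$, and
$\cG_j=\Delta x\,\ZZ^j$. We suppose that $\Delta x/\Delta t$ is small enough for
\begin{equation}\label{eq:small}
\Delta x\le\Delta t\quad\text{and}\quad
\kappa:=\frac{\Delta x}{2\Delta t}\max_{t\in[0,T]}|B_1(t)^{-1}|\le\Cb.
\end{equation}
Let $(\beta_{\mathrm y})_{\mathrm y\in\cG_{d-r}}$ be nonnegative functions on
$\RR^{d-r}$ with sum $1$, such that
$\supp(\beta_{\mathrm y})\subset\mathrm y+\ball{C_I\Delta x}$ for a constant
$C_I$ independent of $\Delta x$. The $\mathbb Q_1$ basis of~\cite{GSZ} has these
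properties. Split the Euler step
\[
\Phi(k,x,a)=x+\Delta t\big(A(t_k,x)+B(t_k)a\big)
\]
as $\Phi=(\Phi_1,\Phi_2)\in\RR^r\times\RR^{d-r}$. For $0\le k<N_t$, the controls
available at $x$ and the states to which they may lead are
\begin{align*}
\cU_k(x)&=\big\{a\in\RR^r\;\big|\;|a|\le\Cb(1+|x|),\
\Phi_1(k,x,a)\in\cG_r\big\},\\
\cS_{k+1}(x,a)&=\big\{(\mathrm y_1,\mathrm y_2)\in\cG_r\times\cG_{d-r}\;\big|\;
\mathrm y_1=\Phi_1(k,x,a),\ \Phi_2(k,x,a)\in\supp(\beta_{\mathrm y_2})\big\}.
\end{align*}
A player who chooses $a\in\cU_k(x)$ moves to
$y=(\mathrm y_1,\mathrm y_2)\in\cS_{k+1}(x,a)$ with probability
$q_k(x,a,y)=\beta_{\mathrm y_2}(\Phi_2(k,x,a))$, and $q_k(x,a,y)=0$ for all other
$y$. If $r=d$, the player simply moves to $\Phi(k,x,a)$. Set
$\cS_0=\cG_d\cap\ball{C^*}$, and let $\cS_{k+1}$ be the union of the sets
$\cS_{k+1}(x,a)$ over $x\in\cS_k$ and $a\in\cU_k(x)$. In~\cite{GSZ}, a choice is
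labelled by $\mathrm y_1=\Phi_1(k,x,a)$ instead of $a$. The two labels determine
each other, because $B_1(t_k)$ is invertible.

A {\it discrete path} is a curve $\gamma\in\Gamma$, affine on each
$[t_k,t_{k+1}]$, such that $\gamma(0)\in\cS_0$ and, for each $k$,
$\gamma(t_{k+1})\in\cS_{k+1}(\gamma(t_k),a_k)$ for some, necessarily unique,
$a_k\in\cU_k(\gamma(t_k))$. Its control $\alpha_\gamma$ is the function equal to
$a_k$ on $[t_k,t_{k+1}[$.

Part~(i) of the next lemma refines the rounding argument
of~\cite[Lemma~3.2]{GS}, and the bounds on paths in part~(ii) are those
of~\cite[Lemmas~3.1 and~4.1]{GSZ}. We include their proofs.

\begin{lemma}\label{lem:paths}
Under~\eqref{eq:small}, the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item Each $\cU_k(x)$ is finite and nonempty, and
\[
\dist(b,\cU_k(x))\le\big(|b|-\Cb(1+|x|)\big)^++2\kappa
\quad\text{for all }b\in\RR^r.
\]
\item There is $R>0$, independent of $N_t$ and $N_s$, such that
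$\cS_k\subset\ball{R}$ for all $k$ and every discrete path satisfies
$|\gamma|,|\dot\gamma|,|\alpha_\gamma|\le R$ a.e. Moreover,
$\#\cU_k(x)\le(2RN_s+1)^r$ for $x\in\cS_k$.
\item Every discrete path satisfies
$|\dot\gamma(t)-A(t,\gamma(t))-B(t)\alpha_\gamma(t)|\le\omega$ a.e., where
$\omega$ is independent of the path and tends to $0$ as $\Delta t\to0$ and
$\Delta x/\Delta t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Put $\rho=\Cb(1+|x|)\ge\kappa$ and pick $b'\in\ball{\rho-\kappa}$ with
$|b-b'|\le(|b|-\rho)^++\kappa$. Rounding $\Phi_1(k,x,b')$ to $\cG_r$ moves it by
at most $\Delta x/2$. This amounts to replacing $b'$ by some $a$ with
$|a-b'|\le\kappa$, and then $a\in\cU_k(x)$. The set $\cU_k(x)$ is finite because
$\Phi_1(k,x,\cdot)$ maps it injectively into a bounded subset of $\cG_r$.

(ii): For $a\in\cU_k(x)$ and $y\in\cS_{k+1}(x,a)$ we have
\begin{equation}\label{eq:step}
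\Big|\frac{y-x}{\Delta t}-A(t_k,x)-B(t_k)a\Big|\le C_I\frac{\Delta x}{\Delta t}.
\end{equation}
Thus $|y-x|\le C\Delta t(1+|x|)$ and, by induction, $1+|x|\le e^{CT}(1+C^*)$ on
every $\cS_k$. This bounds states, velocities, and controls by some $R$. For
$x\in\cS_k$, the injection above takes values in $\cG_r\cap\ball{R}$, which gives
the last claim.

(iii): Combine~\eqref{eq:step} with $|\gamma(t)-\gamma(t_k)|\le R\Delta t$ on
$[t_k,t_{k+1}]$ and the uniform continuity of $A$ and $B$ on compact sets.
\end{proof}

\section{The finite mean field game and its convergence}\label{sec:mfg}

Fix $\eps>0$ and an initial law $\mu_0\in\cP(\cS_0)$. For
$M\in\cM:=\prod_{k=0}^{N_t}\cP(\cS_k)$, set $V^M_{N_t}=g(\cdot,M_{N_t})$ and
define, backwards in $k$, for $x\in\cS_k$ and $a\in\cU_k(x)$,
\begin{equation}\label{eq:bellman}
\begin{aligned}
Q_k^M(x,a)&=\Delta t\,\ell(t_k,a,x,M_k)
+\sum_{y\in\cS_{k+1}}q_k(x,a,y)V^M_{k+1}(y),\\
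V_k^M(x)&=\min_{\pi\in\cP(\cU_k(x))}\sum_{a\in\cU_k(x)}
\pi(a)\big[Q_k^M(x,a)+\eps\log\pi(a)\big],
\end{aligned}
\end{equation}
where $0\log0=0$. The unique minimizer $\pi_k^M(x,\cdot)$ is proportional to
$\exp(-Q_k^M(x,\cdot)/\eps)$. Consider the Markov chain with initial law $\mu_0$
which, from $x$ at step $k$, draws $a$ from $\pi^M_k(x,\cdot)$ and then the next
state from $q_k(x,a,\cdot)$. Its piecewise affine interpolation is a random
discrete path. Let $\xi^M\in\cP(\Gamma)$ be the law of this path, and let
${\bf br}(M)=(e_{t_k}\sharp\xi^M)_{k=0}^{N_t}$ be the {\it best response} to $M$.

\begin{problem}\label{pb:finite}
Find a fixed point of ${\bf br}\colon\cM\to\cM$.
\end{problem}

By backward induction, $Q^M$, $\pi^M$, and $V^M$ are continuous in $M$. Hence
${\bf br}$ is continuous, and Problem~\ref{pb:finite} has a solution by Brouwer's
theorem.

Now take parameters $(N_t^n,N_s^n,\eps_n,\mu_0^n)$ such that, as $n\to\infty$,
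\begin{equation}\label{eq:parameters}
N_t^n\to\infty,\qquad N_t^n/N_s^n\to0,\qquad
\eps_nN_t^n\log N_s^n\to0,\qquad d_1(\mu_0^n,m_0^*)\to0.
\end{equation}
The first three conditions are those of~\cite[Theorem~4.2]{GSZ}. In that paper,
$\mu_0^n(x)$ is the $m_0^*$-mass of the cube of side $\Delta x_n$ centered at
$x\in\cS_0^n$, it being understood that these cubes share out the mass without
loss or overlap. Then $d_1(\mu_0^n,m_0^*)\le\Delta x_n/2$, so the fourth
condition holds too. It can always be met by sending each point to a nearest node
of $\cS_0^n$.

After discarding finitely many terms, \eqref{eq:small} holds for every $n$. An
index $n$ marks the objects built from the $n$-th parameters; we omit it from
$t_k$. Let $M^n$ be any solution to Problem~\ref{pb:finite}, and write
$V^n=V^{M^n}$ and $\xi^n=\xi^{M^n}$. The fixed point property reads
$M_k^n=e_{t_k}\sharp\xi^n$, so the flow $M^n(t):=e_t\sharp\xi^n$ extends $M^n$.
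On the finite set $\Gamma^n$ of discrete paths, define the cost and the {\it gap}
by
\begin{align*}
J^n(\gamma)&=\Delta t_n\sum_{k=0}^{N_t^n-1}
\ell\big(t_k,\alpha_\gamma(t_k),\gamma(t_k),M^n(t_k)\big)+g(\gamma(T),M^n(T)),\\
G^n(\gamma)&=J^n(\gamma)-V_0^n(\gamma(0)).
\end{align*}
Note that $G^n$ need not be nonnegative, since the random transitions may favor
the player.

\begin{lemma}\label{lem:mean}
Under~\eqref{eq:parameters}, the functions $G^n$ are uniformly bounded and
$\int G^n\dd\xi^n\to0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:paths}(ii), the term $\eps_n\sum_a\pi(a)\log\pi(a)$
in~\eqref{eq:bellman} lies in $[-h_n,0]$, where $h_n=\eps_nr\log(2RN_s^n+1)$.
By~\eqref{eq:parameters}, $N_t^nh_n\to0$. Since $\ell$ and $g$ are bounded for
$|a|,|x|\le R$, we have $|J^n|\le C$ and, by backward induction,
$|V_0^n|\le C+N_t^nh_n$. Evaluating~\eqref{eq:bellman} at its minimizer gives
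\[
0\le\int\Big[\Delta t_n\,\ell\big(t_k,\alpha_\gamma(t_k),\gamma(t_k),M_k^n\big)
+V_{k+1}^n(\gamma(t_{k+1}))-V_k^n(\gamma(t_k))\Big]\dd\xi^n(\gamma)\le h_n.
\]
Summing over $k$, we obtain $0\le\int G^n\dd\xi^n\le N_t^nh_n$.
\end{proof}

\begin{proposition}\label{prop:gap}
Assume \ref{h1}--\ref{h3}, \ref{hc}, \eqref{eq:Cb}, and~\eqref{eq:parameters},
and suppose that $M^n\to m^*$ in $C([0,T];\cP_1(\RR^d))$. Let
$\gamma^n\in\Gamma^n$ satisfy $\gamma^n\to\gamma$ in $\Gamma$ and
$G^n(\gamma^n)\to z$, and put $x=\gamma(0)$. Then $\gamma=\gamma^{x,\alpha}$ for
some $\alpha\in L^\infty$, and
\begin{equation}\label{eq:gap}
0\le J[m^*](\gamma,\alpha)-v[m^*](x)\le z.
\end{equation}
\end{proposition}

\begin{proof}
Write $J=J[m^*]$ and $\cC=\{\alpha\in L^p\mid|\alpha|\le R\text{ a.e.}\}$. For
fixed $\eta\in\Gamma$, the function $J(\eta,\cdot)$ is $L^1$-continuous on $\cC$,
by dominated convergence. Moreover,
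\begin{equation}\label{eq:freeze}
\eta^n\in\Gamma^n,\quad\eta^n\to\eta\text{ in }\Gamma
\quad\Longrightarrow\quad J^n(\eta^n)-J(\eta,\alpha_{\eta^n})\to0.
\end{equation}
Indeed, the distance from $(t_k,\eta^n(t_k),M^n(t_k))$ to $(t,\eta(t),m^*(t))$
tends to $0$, uniformly in $k$ and $t\in[t_k,t_{k+1}]$. The function $g$ is
continuous, and $\ell$ is uniformly continuous on the compact set where
$|a|,|x|\le R$ and $\supp(\mu)\subset\ball{R}$.

\smallskip
{\it Step 1: the cost.} Passing to a subsequence, we may assume that
$\alpha_{\gamma^n}$ converges weakly in $L^p$ to some $\alpha\in\cC$. Integrating
the estimate of Lemma~\ref{lem:paths}(iii) over $[0,t]$ and letting $n\to\infty$
shows that $\gamma=\gamma^{x,\alpha}$. This gives the first inequality
in~\eqref{eq:gap}. By~\ref{hc}, the continuous function $J(\gamma,\cdot)$ is
convex on the closed convex set $\cC$, and hence weakly lower semicontinuous.
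With~\eqref{eq:freeze}, we get
\begin{equation}\label{eq:liminf}
J(\gamma,\alpha)\le\liminf_{n\to\infty}J^n(\gamma^n).
\end{equation}

\smallskip
{\it Step 2: the value.} Fix a control $\bar\alpha$ with
$|\bar\alpha|\le\Cb(1+|\bar\gamma|)$ a.e., where
$\bar\gamma=\gamma^{x,\bar\alpha}$. Let $b^n$ equal, on each $[t_k,t_{k+1}[$, the
mean of $\bar\alpha$ over that interval, so that $b^n\to\bar\alpha$ in $L^1$. We
build a path $\eta^n\in\Gamma^n$ with nodes $y_k$, starting from
$y_0=\gamma^n(0)$. Given $y_k$, choose
\[
a_k\in\cU_k^n(y_k)\text{ nearest to }b^n(t_k),\qquad
y_{k+1}\in\cS_{k+1}^n(y_k,a_k)\text{ maximizing }V^n_{k+1}.
\]
The Dirac mass at $a_k$ has zero entropy, so~\eqref{eq:bellman} gives
\[
V_k^n(y_k)\le\Delta t_n\,\ell(t_k,a_k,y_k,M_k^n)+V_{k+1}^n(y_{k+1}).
\]
Summing over $k$ yields $V_0^n(\gamma^n(0))\le J^n(\eta^n)$.

Set $u_n(t)=|\eta^n(t)-\bar\gamma(t)|$. For a.e.\ $t\in[t_k,t_{k+1}[$, the bound
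on $\bar\alpha$ implies
\[
|b^n(t)|-\Cb(1+|y_k|)
\le|b^n(t)-\bar\alpha(t)|+\Cb\big(u_n(t)+R\Delta t_n\big).
\]
Hence, by Lemma~\ref{lem:paths}(i),
\begin{equation}\label{eq:track}
|\alpha_{\eta^n}-\bar\alpha|\le\Cb u_n+\sigma_n\ \text{ a.e.},\qquad
\sigma_n:=2|b^n-\bar\alpha|+\Cb R\Delta t_n+2\kappa_n,
\end{equation}
and $\int_0^T\sigma_n\dd t\to0$. With $C_B=\max_t|B(t)|$,
Lemma~\ref{lem:paths}(iii) now gives
\[
u_n(t)\le|\gamma^n(0)-x|+T\omega_n+C_B\int_0^T\sigma_n\dd s
+(L_A+C_B\Cb)\int_0^tu_n\dd s.
\]
By Gr\"onwall's lemma, $\eta^n\to\bar\gamma$ in $\Gamma$. Then
$\alpha_{\eta^n}\to\bar\alpha$ in $L^1$ by~\eqref{eq:track}, and
$J^n(\eta^n)\to J(\bar\gamma,\bar\alpha)$ by~\eqref{eq:freeze}. Since
$|x|\le C^*$, taking the infimum over $\bar\alpha$ and using~\eqref{eq:Cb} shows
that
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}V_0^n(\gamma^n(0))\le v[m^*](x).
\end{equation}
As $J^n(\gamma^n)=G^n(\gamma^n)+V_0^n(\gamma^n(0))$, the second inequality
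in~\eqref{eq:gap} follows from \eqref{eq:liminf} and~\eqref{eq:limsup}.
\end{proof}

We can now prove the convergence theorem of Gianatti, Silva, and Zorkot.

\begin{theorem}\label{th:main}
Assume \ref{h1}--\ref{h3} and~\ref{hc}. Let $\Cb$ satisfy~\eqref{eq:Cb} and let
the parameters satisfy~\eqref{eq:parameters}.
\begin{enumerate}[label={\rm(\roman*)}]
\item Every subsequence of $(\xi^n)$ has a further subsequence that converges
narrowly to a solution $\xi^*$ to Problem~\ref{pb:mfg}, and along which
$M^n\to m^*:=e_{(\cdot)}\sharp\xi^*$ in $C([0,T];\cP_1(\RR^d))$.
\item If \ref{h4} and~\eqref{eq:uniqueoc} also hold, then the whole sequence
$(\xi^n)$ converges narrowly to the unique solution to Problem~\ref{pb:mfg}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $\cK\subset\Gamma$ be the set of $R$-Lipschitz curves with values in
$\ball{R}$. It is compact by the Arzel\`a--Ascoli theorem. Let $\nu^n$ be the law
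of $(\gamma,G^n(\gamma))$ under $\xi^n$. By Lemmas~\ref{lem:paths}(ii)
and~\ref{lem:mean}, all these laws live on one compact subset of $\cK\times\RR$.
From any subsequence we can therefore extract a further one along which
$\nu^n\to\nu$ narrowly.

Let $\xi^*\in\cP(\cK)$ be the first marginal of $\nu$. Then $\xi^n\to\xi^*$ and,
because each $e_t$ is $1$-Lipschitz,
\[
\sup_{t\in[0,T]}d_1(M^n(t),m^*(t))\le d_1(\xi^n,\xi^*)\to0.
\]
In particular, $m^*$ is a flow and $m^*(0)=\lim_n\mu_0^n=m_0^*$.

Every $(\gamma,z)\in\supp(\nu)$ is a limit of points $(\gamma^n,G^n(\gamma^n))$
with $\gamma^n\in\Gamma^n$, so it satisfies~\eqref{eq:gap}. In particular,
$z\ge0$ on $\supp(\nu)$. By Lemma~\ref{lem:mean},
\[
\int z\dd\nu(\gamma,z)=\lim_{n\to\infty}\int G^n\dd\xi^n=0.
\]
Hence $z=0$ on $\supp(\nu)$, and~\eqref{eq:gap} shows that every curve in the
projection of $\supp(\nu)$ onto $\cK$ is optimal for $m^*$. This projection is a
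compact set of full $\xi^*$-measure, so $\xi^*$ solves Problem~\ref{pb:mfg}.

(ii): By the uniqueness part of Theorem~\ref{th:unique}, the limit in~(i) does
not depend on the subsequence.
\end{proof}

\begin{remark}\label{rem:nonconvex}
Convexity was used only for~\eqref{eq:liminf}. Without~\ref{hc}, the subsequences
in Theorem~\ref{th:main}(i) still converge, and $\xi^*$-a.e.\ $\gamma$ is the
uniform limit of the trajectories of a minimizing sequence for
$(OC_{\gamma(0),m^*})$. To see this, replace Step~1 above by the following. Put
$\alpha^n=\alpha_{\gamma^n}$. Lemma~\ref{lem:paths}(iii) and Gr\"onwall's lemma
give $\gamma^{x,\alpha^n}\to\gamma$ in $\Gamma$, so
$J^n(\gamma^n)-J(\gamma^{x,\alpha^n},\alpha^n)\to0$ by \eqref{eq:freeze}
and~\ref{h1}. Together with~\eqref{eq:limsup}, this yields
\[
0\le\limsup_{n\to\infty}J(\gamma^{x,\alpha^n},\alpha^n)-v[m^*](x)\le z.
\]
The proof of Theorem~\ref{th:main}(i) then applies with this inequality in place
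of~\eqref{eq:gap}.
\end{remark}

\end{document}
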